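# Universality of integer partition polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the convex hull $P_n$ of the partitions of $n$ is universal for linear programming, with almost no loss in size. Every nonempty rational polytope given by an inequality system of size $\ell$ is projectively equivalent to a face of the polar of $P_n$ for some $n\le\ell^{1+o(1)}$. Feasibility of any system of linear inequalities of size $\ell$ reduces in time $\ell^{1+o(1)}$ to one membership test in such a $P_n$, and membership is P-complete under NC reductions. We also prove Shlyk's conjecture that, for each $\xi\ge2$, every large $n$ has a partition that is a convex combination of $\xi$ other partitions but not of fewer. The largest such $\xi$ is $\log_2n-O(\log\log n)$.

**Keywords:** Integer partition polytope; Universality; Facet; Separation problem; Convexity index

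## 1. Introduction

A partition of $n$ can be recorded as the vector whose $k$th entry is the multiplicity of the part $k$. With $\nu:=(1,2,\dots,n)$, the partitions form the set $T_n:=\{x\in\mathbb Z_+^n:\nu^Tx=n\}$, and $P_n:=\operatorname{conv}(T_n)$ is the *integer partition polytope*.

The facets of $P_n$ have a subadditive characterization [18], as do those of Gomory's master polyhedra [2,10]. It identifies them with the vertices of another polyhedron but does not list them. Onn and Shlyk [14] gave an extended formulation of $P_n$ of polynomial size and used it to solve the extremality, adjacency and separation problems by linear programming. Among the questions they left open are the following.

- *Facets:* can a complete inequality description of $P_n$ be written down?
- *Separation:* is there an efficient combinatorial algorithm for it, as there is for optimization?
- *Extremality:* can the vertices, or the partitions that are not convex combinations of a fixed number of others, be characterized combinatorially?

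Since $P_n$ depends on the single parameter $n$, one might expect it to be far simpler than a general polytope. Our main purpose is to show that the first two questions contain the corresponding questions for all rational polytopes.

The *size* $\ell$ of a system $Ay=b$ or $Ay\le b$ with integer data is the number of its rows and columns plus the sum of $\lceil\log_2(1+|a|)\rceil$ over the entries $a$ of $(A,b)$. Systems are given by their nonzero entries. A quantity is *almost linear* if it is at most $\ell\cdot2^{O(\sqrt{\log\ell})}$. We consider polytopes
$$Q=\{y\in[0,1]^d:Ay=b\}.\tag{1}$$
By Lemma 2.1, every rational polytope takes this form after an affine isomorphism that increases the size by at most a constant factor.

**Theorem 1.1.** *For every nonempty polytope (1) there are an almost linear $n$ and a face $F$ of $P_n$ such that the linear functions that are nonnegative on $P_n$ and vanish on $F$ form a cone with base affinely isomorphic to $Q$. In particular, the facets of $P_n$ containing $F$ are in bijection with the vertices of $Q$. The facet assigned to a vertex $y$ is defined by an inequality $\pi^Tx\ge5$ that has $1+2y_1,\dots,1+2y_d$ among its coefficients.*

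Thus a list of the facets of $P_n$ contains the vertex list of an arbitrary rational polytope of nearly the same size. The next theorem is the primal counterpart.

**Theorem 1.2.** *Given a polytope (1) and $0\le k\le d$, one can compute in almost linear time an almost linear $n$, an integer $1\le N\le n$, and a map $\varphi:\mathbb R^k\to\mathbb R^n$ with the following properties. Each coordinate of $\varphi(z)$ is $z_i$, $1-z_i$, or a fixed integer in $[0,n]$. For every $z$, the representations of $\varphi(z)/N$ as a convex combination of partitions form a polytope affinely isomorphic to $\{y\in Q:(y_1,\dots,y_k)=z\}$. In particular, the projection of $Q$ to the first $k$ coordinates is $\{z:\varphi(z)/N\in P_n\}$.*

This is a converse to the lifting theorem of [14]: every polytope with a rational extended formulation of polynomial bit size is affinely isomorphic to a section of some $P_n$ with $n$ polynomial. It also shows that any separation algorithm for $P_n$ is a general linear programming algorithm.

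**Theorem 1.3.** *Feasibility of a system of linear inequalities reduces in almost linear time to one question "is $x\in P_n$?", where the entries of $x$ have numerators and denominators at most $n$. If such points can be separated from $P_n$ in time $O(n^c)$, with $c\ge1$, then feasibility of all systems of size $\ell$ can be decided in time $\ell^{c+o(1)}$. Membership in $P_n$ is P-complete under NC reductions.*

By contrast, optimization over $P_n$ is a shortest path problem in an acyclic digraph [14] and so lies in NC.

Universality theorems are known for two-commodity flows [8,12], three-way transportation polytopes [7], and relaxations of several NP-hard problems, including three-dimensional matching [15]. There the linear program is stored in a network, an array or a hypergraph. The difficulty here is to store it in the additive relations among almost linearly many integers, without creating unwanted partitions.

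For the third question, the *convexity index* of a non-vertex $x\in T_n$ is the least number of other partitions of which $x$ is a convex combination. Shlyk conjectured that every index occurs for all large $n$ [19, first part of Conjecture 1]. He recently reached index 5 by computation and asked for the least $n$, say $n_\xi$, at which index $\xi$ occurs [20].

**Theorem 1.4.** *For every $\xi\ge2$ and every $n\ge(\xi+1)2^{\xi+1}$, some partition of $n$ has index $\xi$. Moreover, $2^\xi-1\le n_\xi<(\xi+1)2^\xi$. Hence the largest index of a partition of $n$ is $\log_2n-O(\log\log n)$.*

The lower bound on $n_\xi$ is Shlyk's [20].

Section 2 gives normal forms for linear systems, and Section 3 contains the main construction. Theorem 1.1 is proved in Section 4, Theorems 1.2 and 1.3 in Section 5, and Theorem 1.4 in Section 6. Section 7 collects remarks.

## 2. Flattening a linear system

The reductions of this section are of a standard kind; compare [7,12,15]. We include them because we need both isomorphism and linear size. Each runs in almost linear time.

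**Lemma 2.1.** *From a system $Ay\le b$ of size $\ell$ one can compute a polytope (1) of size $O(\ell)$ that is nonempty exactly when the system is feasible. If the solution set is bounded, the two are affinely isomorphic.*

**Proof.** Every subdeterminant of $(A,b)$ is at most $\prod(1+|a|)\le2^\ell$ in absolute value. By Cramer's rule, the box $\|y\|_\infty\le2^\ell$ contains a solution if there is one, and contains all solutions if they form a bounded set.

Put $y=2^\ell(2u-\mathbf 1)$. Introduce variables $t_0,\dots,t_\ell$ with $t_0=1$ and $t_{j-1}=2t_j$. Replace row $i$ by
$$2A_iu+(1+|b_i|+\|A_i\|_1)\,\sigma_i-b_it_\ell=A_i\mathbf 1 .$$
The solutions $(u,t,\sigma)$ with entries in $[0,1]$ correspond affinely and bijectively to the solutions $y$ in the box. ∎

An *addition system* has variables in $[0,1]$ and equations of the forms $u=0$, $u=1$ and $w=u+v$. A variable may be repeated within an equation.

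**Lemma 2.2.** *For a polytope (1) of size $\ell$ one can compute an addition system, with $O(\ell)$ variables and equations, whose solution set projects bijectively onto $Q$ by deleting coordinates.*

**Proof.** Introduce variables $o=0$ and $\iota=1$. An average $w=(u+v)/2$ is expressed by $u=u'+u'$, $v=v'+v'$ and $w=u'+v'$. These equations determine the new variables and keep them in $[0,1]$.

Consider one row. Write its constant as a multiple of $\iota$, and move terms so that both sides have nonnegative coefficients. Expand the coefficients in binary, and add $o$ to each side. Each side is now a nonempty sum of terms $2^iu$. Let $t$ be the total number of terms, let $j$ be the largest exponent, and put $J:=j+t$.

Process each side for $i=0,\dots,J-1$. If the number of terms with exponent $i$ is odd, add $2^io$. Then pair these terms, and replace each pair $2^iu+2^iv$ by $2^{i+1}w$, where $w$ is the average of $u$ and $v$. No step increases the number of terms, and from $i=j$ on each step halves it, rounding up. So the row ends as $2^Ju=2^Jw$, which we write as $w=u+o$. The number of averages is $O(t+J)$, which is linear in the size of the row. ∎

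By a *hypergraph* we shall mean one with three vertex classes $V_0,V_1,V_2$, in which every edge $e=(e_0,e_1,e_2)$ has $e_i\in V_i$ and every vertex has degree 1, 2 or 3. Parallel edges are allowed. An addition system can be carried either by the vertices or by the edges of a hypergraph.

**Lemma 2.3.** *For an addition system one can compute a hypergraph of linear size and vertex sets $I_0,I_1$ such that*
$$\{\eta\in[0,1]^V:\ \eta_{e_0}=\eta_{e_1}+\eta_{e_2}\ (e\in E),\ \ \eta=0\text{ on }I_0,\ \ \eta=1\text{ on }I_1\}\tag{2}$$
*projects bijectively onto the solution set by deleting coordinates.*

**Proof.** Replace a variable with $\mu$ occurrences by a sequence of $4\mu+4$ copies, placed in the classes $0,1,0,2,0,1,0,2,\dots$. Join consecutive copies by an edge whose third vertex is new and lies in $I_0$. This makes all copies equal. For each equation $w=u+v$, add an edge on copies of $w,u,v$ in $V_0,V_1,V_2$ that no other equation uses. For $u=0$ or $u=1$, put a copy of $u$ in $I_0$ or $I_1$. ∎

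**Lemma 2.4.** *For an addition system one can compute a hypergraph of linear size and integers $0\le\beta_v\le\deg v$ such that*
$$\Big\{\lambda\in[0,1]^E:\ \sum_{e\ni v}\lambda_e=\beta_v\ (v\in V)\Big\}\tag{3}$$
*projects bijectively onto the solution set by deleting coordinates. The $0$–$1$ points of the two sets correspond.*

**Proof.** We use the rings from the NP-completeness proof for three-dimensional matching [9]. With $\bar u:=1-u$, write each equation twice:

- $u=0$ as $u=0$ and $\bar u=1$;
- $u=1$ as $u=1$ and $\bar u=0$;
- $w=u+v$ as $u+v+\bar w=1$ and $\bar u+\bar v+w=2$.

Add $u+\bar u=1$ for every variable. These equations form $V_0$, and their right-hand sides are the $\beta_v$.

The symbols $u$ and $\bar u$ now occur equally often, say $\mu\ge1$ times each. Number their occurrences $1,\dots,2\mu$, giving the odd numbers to $u$. Take new vertices $r_1,\dots,r_{2\mu}$, alternately in $V_1$ and $V_2$, each with $\beta=1$. The $j$th edge consists of $r_j$, $r_{j+1}$ (cyclically) and the equation containing occurrence $j$. The equations at the $r_j$ say exactly that the odd edges have a common value $u$ and the even edges have the value $1-u$. ∎

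## 3. Embedding a hypergraph into partitions

Fix a hypergraph with $m\ge2$ edges. We construct a set of parts whose partitions can be listed exactly.

The edges are placed at the points of a progression-free set, which keeps them from interacting. This use of Behrend's sets goes back to Ruzsa and Szemerédi [17], and it appears in reductions to Subset Sum in [1]. Each edge is then connected to its vertices through a sorting network, so that only a few different displacements are needed.

**Lemma 3.1.** *One can compute, in time $m2^{O(\sqrt{\log m})}$, integers $W$ and $R$ with $3m\le W\le m2^{O(\sqrt{\log m})}$ and $R=O(\log^2m)$, three-element sets $D_1,\dots,D_R\subset[-W,W]$, and integer positions $p_t(e,i)\in[0,W)$ for $0\le t\le R$, $e\in E$ and $i\in\{0,1,2\}$, such that:*

1. *$p_0(e,i)=s_e$ does not depend on $i$, and $s_e+s_{e'}=2s_{e''}$ only if $e=e'=e''$;*
2. *for $t<R$ and fixed $i$, the map $e\mapsto p_t(e,i)$ is injective;*
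3. *$p_R(e,i)=p_R(e',i)$ if and only if $e_i=e_i'$;*
4. *the step $\delta_t(e,i):=p_t(e,i)-p_{t-1}(e,i)$ lies in $D_t$.*

**Proof.** We begin with Behrend's construction [4]. Let $h$ be the least positive integer with $2^{h^2-4h}\ge m$, and put $W:=2^{h^2}$. Then $h=O(\sqrt{\log m})$ and $3m\le W<2^{6h}m$.

There are $2^{h^2-h}$ numbers in $[0,W)$ whose digits in base $2^h$ are all below $2^{h-1}$. The sum of the squared digits takes at most $2^{3h}$ values, so some $m$ of these numbers share a value. Take them as the $s_e$. Adding two of them causes no carry, and a sphere contains no midpoint of two distinct points on it. This gives (1).

Fix $i$ and number the vertices of $V_i$ from $0$. Give the edges at vertex $v$ distinct targets among $3v,3v+1,3v+2$. Extend the map from the $s_e$ to the targets to a permutation of $\{0,\dots,W-1\}$.

Sort this permutation by Batcher's bitonic network [3]. The network has $h^2(h^2+1)/2$ rounds, and each round exchanges some pairs of positions that differ in one bit, the bit depending only on the round. So the steps of a round lie in a set $\{0,\pm2^j\}$. In one further round, with $D_R:=\{0,-1,-2\}$, move the edges at $v$ to position $3v$. This gives (2)–(4). ∎

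A *wire* is a triple $w=(e,i,\varepsilon)$ with $e\in E$, $i\in\{0,1,2\}$ and $\varepsilon\in\{0,1\}$. Put
$$j(w):=(i+\varepsilon)\bmod3,\qquad r(w):=3i-j(w).$$
The nine numbers $3i-j$ with $i,j\in\{0,1,2\}$ are distinct. In particular, $r(w)$ determines $i$ and $\varepsilon$.

We use $q:=4R+2$ *types*: a symbol $*$, the numbers $0,\dots,R$, and the pairs $(t,\delta)$ with $\delta\in D_t$. A *light item* consists of a type and two integers. The light items are
$$\begin{aligned}
\mathsf a_{e,j}&:=(*;\ s_e,\ j),&& j=0,1,2,\\
\mathsf u_{w,t}&:=(t;\ p_t(e,i),\ r(w)),&&0\le t\le R,\\
\bar{\mathsf u}_{w,t}&:=\big((t,\delta_t(e,i));\ -p_{t-1}(e,i),\ -r(w)\big),&&1\le t\le R.
\end{aligned}$$
A *heavy item* consists of an unordered pair of types and two integers. The heavy items are
$$\begin{aligned}
\mathsf c_{e,i}&:=(\{*,0\};\ 2s_e,\ 3i),&&i=0,1,2,\\
\mathsf f_{t,\delta}&:=(\{t-1,(t,\delta)\};\ 0,\ 0),&&1\le t\le R,\ \delta\in D_t,\\
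\mathsf g_{t,\delta}&:=(\{(t,\delta),t\};\ \delta,\ 0),&&1\le t\le R,\ \delta\in D_t.
\end{aligned}$$
By Lemma 3.1 these items are all distinct, except that $\mathsf u_{w,R}$ depends only on the vertex $v=e_i$ and on $\varepsilon$. We call it the *terminal* $(v,\varepsilon)$.

For a wire $w=(e,i,\varepsilon)$ and $1\le t\le R$, write $\delta=\delta_t(e,i)$ and define the triples
$$X_w:=\{\mathsf a_{e,j(w)},\mathsf u_{w,0},\mathsf c_{e,i}\},\quad
Y_{w,t}:=\{\mathsf u_{w,t-1},\bar{\mathsf u}_{w,t},\mathsf f_{t,\delta}\},\quad
Z_{w,t}:=\{\bar{\mathsf u}_{w,t},\mathsf u_{w,t},\mathsf g_{t,\delta}\}.$$

**Lemma 3.2.** *One can compute, in time $m2^{O(\sqrt{\log m})}$, an integer $n$ with $9mq\le n\le m2^{O(\sqrt{\log m})}$ and distinct integer labels of the items in $(n/4,\,0.44n)$, such that the partitions of $n$ into labels are exactly the triples $X_w$, $Y_{w,t}$ and $Z_{w,t}$.*

**Proof.** Number the types $1,\dots,q$. Represent a light item $(\tau;p,r)$ by the vector $(\tau,\tau^2,p,r)$, and a heavy item $(\{\tau,\tau'\};p,r)$ by $(\tau+\tau',\tau^2+\tau'^2,p,r)$. The first two entries of the latter determine $\{\tau,\tau'\}$ as a multiset.

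The entries of these vectors are bounded in absolute value by $B_1:=2q$, $B_2:=2q^2$, $B_3:=2W$ and $B_4:=6$. Put
$$\kappa(z):=z_1+4B_1\big(z_2+4B_2(z_3+4B_3z_4)\big),\qquad K:=300B_1B_2B_3B_4,\qquad n:=10K.$$
Then $n=\Theta(q^3W)$ satisfies the stated bounds, and $|\kappa|<K/3$ on every item. An integer vector $z$ with all $|z_k|\le3B_k$ has $\kappa(z)=0$ only if $z=0$.

Label light items by $3K+\kappa$ and heavy items by $4K-\kappa$. The labels are distinct and lie in the stated interval, so every partition of $n$ into labels has three parts. If $b$ of these are heavy, their sum differs from $(9+b)K$ by less than $K$. Hence $b=1$, and the sum is $n$ exactly when the two light vectors add up to the heavy one.

The listed triples have this property. To see that there are no others, note that the heavy item determines the two light types. There are three cases.

If the heavy item is $\mathsf c_{e,i}$, the light items are some $\mathsf a_{e',j}$ and $\mathsf u_{w,0}$. By Lemma 3.1(1), both belong to the edge $e$. The last entry gives $r(w)=3i-j$, so $w$ has class $i$ and $j(w)=j$. The triple is $X_w$.

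If the heavy item is $\mathsf f_{t,\delta}$, one light item has type $(t,\delta)$, so it is $\bar{\mathsf u}_{w,t}$ for a wire whose $t$th step is $\delta$. Two parts determine the third, so the triple is $Y_{w,t}$.

If the heavy item is $\mathsf g_{t,\delta}$, the same argument gives $Z_{w,t}$. ∎

## 4. Facets

Let $C_n:=\{h\in\mathbb R^n:h^Tx\ge0\text{ for all }x\in P_n\}$. The $n$ partitions $k+1+\dots+1$ are linearly independent, and $P_n$ lies in a hyperplane that misses the origin. So $C_n$ is a pointed cone whose faces correspond to those of $P_n$, with inclusion reversed. Its extreme rays correspond to the facets of $P_n$.

To prove Theorem 1.1 we must control all $n$ coefficients of an inequality, including those of the parts that are not labels. The next lemma does this by means of a rigid parity pattern.

Let $n\ge25$ be odd, and let $S$ be a set of integers $g\equiv1\pmod4$ with $9\le g\le(n-7)/2$. Put
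$$\Theta:=\{\theta\in[0,1]^S:\ \theta_g+\theta_{g'}+\theta_{g''}\ge1\text{ whenever }g+g'+g''=n\}.$$
Call an odd number $k<n$ *plain* if $k\notin S\cup\{1,3,5\}$. Extend each $\theta\in\Theta$ by $\theta_1=\theta_3=\theta_5=0$ and by $\theta_k=1$ for plain $k$. Define $\pi=\pi(\theta)$ by
$$\pi_k:=1+2\theta_k,\quad\pi_{n-k}:=4-2\theta_k\quad(k<n\text{ odd}),\qquad\pi_n:=5,$$
and put $h(\theta):=\pi(\theta)-\frac5n\nu$.

**Lemma 4.1.** *The set $\{s\,h(\theta):s\ge0,\ \theta\in\Theta\}$ is a face of $C_n$. It is a cone with base affinely isomorphic to $\Theta$.*

**Proof.** The second statement holds because $h$ is affine and injective, and $h_1(\theta)=1-5/n$ is a positive constant.

We first check that $\pi^Tx\ge5$ for every $x\in T_n$. Odd parts have weight at least 1, even parts have weight at least 2, and the number of odd parts is odd. So only partitions with at most two parts, and partitions into three odd parts, need attention. The former have weight exactly 5.

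Consider three odd parts. If one is plain, the weight is at least 5. Otherwise none of them is 1, 3 or 5, since the sum would then be less than $n$. So all three lie in $S$, and the definition of $\Theta$ applies. Thus $h(\theta)\in C_n$.

Let $\mathcal T$ be the set of partitions on which every $h(\theta)$ vanishes. It remains to show that any $h\in C_n$ vanishing on $\mathcal T$ has the form $s\,h(\theta)$.

Choose $\gamma$ so that $\rho:=h+\gamma\nu$ has $\rho_1=\rho_3$, and call this common value $s$. Then $\rho^Tx\ge\gamma n$ on $T_n$, with equality on $\mathcal T$. If $i+j<n$ and $\pi_i+\pi_j=\pi_{i+j}$ for all $\theta$, then both $\{i,j,n-i-j\}$ and $\{i+j,n-i-j\}$ lie in $\mathcal T$, and therefore
$$\rho_i+\rho_j=\rho_{i+j}.\tag{4}$$

For all $\theta$ we have $\pi_1=\pi_3=\pi_5=1$, $\pi_b=2$ for even $b\le(n+1)/2$, and $\pi_k=3$ for plain $k$. So (4) gives $\rho_2=\rho_4=2s$. It also gives $\rho_5+\rho_2=\rho_7=\rho_3+\rho_4$, whence $\rho_5=s$.

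Let $b$ be even with $6\le b\le(n+1)/2$. Choose $\alpha\in\{1,3\}$ with $b+\alpha\equiv3\pmod4$. Then $b+\alpha$ is plain, and
$$\rho_\alpha+\rho_b=\rho_{b+\alpha}=\rho_{\alpha+2}+\rho_{b-2}.$$
By induction, $\rho_b=2s$. It follows that $\rho_k=\rho_1+\rho_{k-1}=3s$ for plain $k\le(n+1)/2$.

One of the numbers $(n\pm1)/2$ is even and the other is plain. They form a partition in $\mathcal T$, so $\gamma n=5s$. Hence $\rho_n=5s$ and $\rho_{n-k}=5s-\rho_k$ for all $k<n$. We have shown that $\rho_k=s\pi_k$ whenever neither $k$ nor $n-k$ lies in $S$. The partition into ones gives $ns\ge5s$, so $s\ge0$.

Now let $g\in S$. Write $n-g$ as a sum of two even numbers, each at most $(n+1)/2$. The resulting partition gives $\rho_g\ge s$. The partition $\{1,g-1,n-g\}$ gives $\rho_g\le3s$.

If $s=0$, it follows that $h=0$. Otherwise put $\theta_g:=(\rho_g/s-1)/2\in[0,1]$. The partitions into three elements of $S$ show that $\theta\in\Theta$, and $h=s\,h(\theta)$. ∎

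**Proof of Theorem 1.1.** By Lemmas 2.2 and 2.3 we may replace $Q$ by a polytope (2) with $O(\ell)$ edges that has $y_1,\dots,y_d$ among its coordinates. Apply Lemma 3.2, and call the resulting number $n_0$. Put $n:=4n_0+3$ and $S:=\{4a+1:a\text{ is a label}\}$.

The hypotheses of Lemma 4.1 hold. The coordinates of $\Theta$ are indexed by the items, and its inequalities, apart from the bounds, are indexed by the triples $X$, $Y$ and $Z$. We define a face of $\Theta$ in three steps.

First, set $\theta=0$ on all items $\mathsf f$ and $\mathsf g$, and make all triples $Y$ and $Z$ tight. Along a wire, all $\mathsf u_{w,t}$ then have the value of its terminal, and all $\bar{\mathsf u}_{w,t}$ have the complementary value.

Second, set $\theta=0$ on the terminals $(v,0)$ for $v\in V_0$ and on the terminals $(v,1)$ for $v\in V_1\cup V_2$. Let $\eta_v$ be the value of the other terminal at $v$. Set $\eta=0$ on $I_0$ and $\eta=1$ on $I_1$.

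Third, for each edge $e$, set $\theta(\mathsf a_{e,0})=1$ and $\theta(\mathsf c_{e,0})=\theta(\mathsf c_{e,2})=0$. The two inequalities containing $\mathsf a_{e,0}$ then hold automatically. Make the other four triples $X_w$ of $e$ tight. Writing $a_1,a_2,c$ for the values of $\mathsf a_{e,1},\mathsf a_{e,2},\mathsf c_{e,1}$, these equations are
$$a_1+\eta_{e_0}=1,\qquad a_1+\eta_{e_1}+c=1,\qquad a_2+c=1,\qquad a_2+\eta_{e_2}=1.$$
They are equivalent to $a_1=1-\eta_{e_0}$, $a_2=1-\eta_{e_2}$, $c=\eta_{e_2}$ and $\eta_{e_0}=\eta_{e_1}+\eta_{e_2}$.

So this face of $\Theta$ is affinely isomorphic to (2), and hence to $Q$. By Lemma 4.1, the cone over it is a face of $C_n$. Let $F$ be the corresponding face of $P_n$. On $P_n$, the inequality $h(\theta)^Tx\ge0$ reads $\pi(\theta)^Tx\ge5$. Each $y_i$ is one of the $\theta_g$, so $1+2y_i$ is one of the coefficients. ∎

## 5. Membership and separation

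For $x\in\mathbb R^n$ let
$$\Lambda(x):=\Big\{\omega\in\mathbb R_+^{T_n}:\sum_{t\in T_n}\omega(t)\,t=x\Big\}.$$

Take a polytope (3) and apply Lemma 3.2 to its hypergraph. Define $x^*\in\mathbb Z_+^n$ by the following multiplicities:

- the terminals $(v,0)$ and $(v,1)$ get $\beta_v$ and $\deg v-\beta_v$;
- each of $\mathsf f_{t,\delta}$ and $\mathsf g_{t,\delta}$ gets the number of pairs $(e,i)$ with $\delta_t(e,i)=\delta$;
- every other item gets 1, and parts that are not labels get 0.

For $\lambda\in\mathbb R^E$ and a wire $w=(e,i,\varepsilon)$, put $\lambda_w:=\lambda_e$ if $\varepsilon=0$ and $\lambda_w:=1-\lambda_e$ if $\varepsilon=1$.

**Lemma 5.1.** *The elements of $\Lambda(x^*)$ are exactly the vectors given by*
$$\omega(X_w)=\omega(Z_{w,t})=\lambda_w,\qquad\omega(Y_{w,t})=1-\lambda_w,\tag{5}$$
*and zero elsewhere, where $\lambda$ ranges over (3). Each has total weight $3m(2R+1)$.*

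**Proof.** An element $\omega\in\Lambda(x^*)$ uses only partitions into labels, and these are listed in Lemma 3.2.

The item $\mathsf c_{e,i}$ lies only in $X_{(e,i,0)}$ and $X_{(e,i,1)}$. The item $\mathsf a_{e,j}$ lies only in $X_{(e,j,0)}$ and $X_{(e,j-1,1)}$, with $j-1$ taken modulo 3. So the six triples $X_w$ of an edge form a cycle in which adjacent weights add up to 1. This is equivalent to $\omega(X_w)=\lambda_w$ for some $\lambda_e\in[0,1]$.

In the sequence $X_w,Y_{w,1},Z_{w,1},\dots,Y_{w,R},Z_{w,R}$, consecutive triples share an item of multiplicity 1 that lies in no other triple. The equations of these items are therefore equivalent to the rest of (5).

Given (5), the equations of the two terminals at $v$ both say that $\sum_{e\ni v}\lambda_e=\beta_v$.

The equations of the items $\mathsf f$ and $\mathsf g$ hold automatically. Indeed, the wires $(e,i,0)$ and $(e,i,1)$ take the same steps and carry complementary weights, so together they use exactly one unit of each such item on their route. The same pairing gives the total weight. ∎

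**Proof of Theorem 1.2.** By Lemmas 2.2 and 2.4 we may replace $Q$ by a polytope (3) with $m=O(\ell)$ edges, in which $y_1,\dots,y_k$ are the values of distinct edges $e^1,\dots,e^k$. Put
$$\varphi(z):=x^*-\sum_{j=1}^k\sum_{i=0}^2\Big(z_jX_{(e^j,i,0)}+(1-z_j)X_{(e^j,i,1)}\Big),\qquad N:=3m(2R+1)-3k.$$
This sets the coordinates of the items $\mathsf a$ and $\mathsf c$ of $e^j$ to 0. It sets those of the items $\mathsf u_{w,0}$ of $e^j$ to $1-z_j$ or $z_j$, and changes nothing else. The constant coordinates are at most $3m\le n$, and $1\le N\le n$.

If $z\notin[0,1]^k$, then $\varphi(z)$ has a negative coordinate, and both polytopes in the theorem are empty.

Otherwise, the subtracted triples have weight zero throughout $\Lambda(\varphi(z))$. Adding them back is an affine bijection from $\Lambda(\varphi(z))$ onto the part of $\Lambda(x^*)$ where $\lambda_{e^j}=z_j$ for all $j$. By Lemma 5.1, this part is isomorphic to the required fiber of $Q$. Every element of $\Lambda(\varphi(z))$ has total weight $N$, so division by $N$ gives exactly the convex representations of $\varphi(z)/N$. ∎

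**Proof of Theorem 1.3.** The reduction is Lemma 2.1 followed by Theorem 1.2 with $k=0$. A separation algorithm decides membership, which gives the time bound.

Membership is in P by [14]. For hardness, we reduce from the circuit value problem, which is P-complete [13]. A NOT gate $v=1-u$ is expressed by $\iota=u+v$ with $\iota=1$. An AND gate $w=uv$ is expressed, with new variables $u',v',w'$, by
$$u=w+u',\qquad v=w+v',\qquad w'=u+v'.$$
For $u,v\in\{0,1\}$ these equations have exactly one solution in $[0,1]$. It is integral and has $w=uv$.

Fix the inputs to their given values and the output to 1. The resulting addition system is feasible exactly when the circuit accepts. Now apply Lemmas 2.4 and 5.1. The constructions involve only sorting, counting, arithmetic on numbers with $O(\log m)$ bits, and the simulation of $O(\log^2m)$ rounds of a sorting network. So the reduction is in NC. ∎

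The embedding also preserves integer points. This gives a lower bound for 3-Partition in terms of the bin size; bounds in terms of the number of bins are proved in [6]. The exponent is essentially optimal, since dynamic programming over subsets takes time $2^{O(n)}$.

**Proposition 5.2.** *Assume the Exponential Time Hypothesis and fix $\epsilon>0$. No algorithm decides in time $2^{O(n^{1-\epsilon})}$ whether a multiset of at most $n$ integers from $(n/4,n/2)$ can be split into triples of sum $n$.*

**Proof.** Encode a 3-CNF formula with $c$ clauses as above, leaving the inputs free. The $0$–$1$ solutions correspond to the satisfying assignments. By Lemmas 2.4 and 5.1, the formula is satisfiable exactly when $\Lambda(x^*)$ has an integer point, that is, when the multiset $x^*$ splits into triples of sum $n$.

This multiset has $9m(2R+1)\le n$ elements, and $n\le c^{1+o(1)}$. The algorithm would thus decide satisfiability in time $2^{o(c)}$, which contradicts the hypothesis by [11]. ∎

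## 6. Extremality and convex combinations

We first construct partitions of every index.

**Lemma 6.1.** *Let $k\ge1$, $c:=2^k-1$ and $M:=2c+1$. The partition $x$ with parts*
$$c,\quad M,\quad M+1,\quad M+2,\quad M+4,\quad\dots,\quad M+2^{k-1}$$
*of the number $n_0:=(k+1)M+2c$ has index $k+1$.*

**Proof.** Consider a convex representation of $x$ with positive coefficients. Every partition in it uses only parts of $x$. Since $n_0<(k+2)M$, each has at most $k+1$ parts of size at least $M$. As $x$ has exactly $k+1$ such parts, so do all of them.

Take one of these partitions, and let it contain the part $c$ exactly $\gamma$ times. The nonzero excesses of its large parts over $M$ are at most $k+1$ powers of two, each below $2^k$, and their sum is $(2-\gamma)c$.

Both $c$ and $2c$ have $k$ ones in binary. In any sum of powers of two, repeatedly merging equal terms leads to the binary expansion. So a representation of $c$ or $2c$ with at most $k+1$ terms is either the binary expansion or arises from it by splitting one term in half.

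Let $b_i$, $b_M$ and $b_c$ denote the unit vectors of the parts $M+2^i$, $M$ and $c$. The possibilities are as follows.

- For $\gamma=1$ we get $x$ and the partitions $x+z^i$, where $z^i:=2b_i-b_{i+1}-b_M$ for $0\le i\le k-2$.
- For $\gamma=0$ the term $2^k$ must be split. We get $x+z^{k-1}$, where $z^{k-1}:=2b_{k-1}-b_0-b_M-b_c$.
- For $\gamma=2$ we get $x+z^*$, where $z^*:=kb_M+b_c-\sum_{i<k}b_i$.

The $k+1$ vectors $z^i,z^*$ add up to zero, so $x$ is the barycenter of $k+1$ other partitions.

Conversely, suppose that $\sum_i\lambda_iz^i+\lambda_*z^*=0$. The coordinate of the part $M+2^i$ gives $2(\lambda_i-\lambda_*)=\lambda_{i-1}-\lambda_*$, with indices modulo $k$. Going once around the cycle shows that every $\lambda_i$ equals $\lambda_*$. So all $k+1$ partitions are needed. ∎

For example, $440=31+63+64+65+67+71+79$ has index 6.

**Proof of Theorem 1.4.** Take $k=\xi-1$ in Lemma 6.1. Then $n_\xi\le n_0=(\xi+1)(2^\xi-1)-1$.

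For $n>2n_0$, append the part $n-n_0$. It occurs at most once in any partition of $n$, and hence exactly once in every partition of a convex representation. So the index is unchanged.

For the lower bound we recall the argument of [20]. By Carathéodory's theorem, a partition of index $\xi$ has at least $\xi$ distinct parts. For $\xi=2$ this gives $n\ge3$. For $\xi\ge3$, the subsets of these parts have distinct sums, since exchanging two subsets of equal sum in both directions would exhibit $x$ as a midpoint. Hence $2^\xi\le n+1$. ∎

If $n$ is allowed to be exponentially large, the classical aggregation of equations [5] gives further information. We need a version with distinct coefficients.

**Lemma 6.2.** *Let $L=\{u\in\mathbb Z^d:0\le u\le U\mathbf 1,\ Gu\le g\}$ be nonempty, with integer data and $U\ge1$. One can compute in polynomial time a number $n$ and a set of parts, all in binary, and an injective affine map that takes $L$ onto the set of partitions of $n$ into these parts.*

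**Proof.** Append each inequality $u_j\le U$ twice to $Gu\le g$, and let $\rho$ be the resulting number of rows. The matrix $C:=(G\ \ I)$ now has distinct columns. Giving the appended rows a large weight yields a positive integer vector $p$ with $p^TC\ge\mathbf 1^T$.

For a large integer $M$, put $\mu_i:=p_iM^\rho+M^{i-1}$, $a^T:=\mu^TC$ and $n:=\mu^Tg$. An integer vector $\eta$ with $\|\eta\|_\infty<M$ and $\mu^T\eta=0$ is zero, as one sees by reducing modulo $M,M^2,\dots,M^\rho$ in turn. So the $a_j$ are distinct for large $M$.

For large $M$ we also have $a_j\ge M^\rho/2$ and $n\le(p^Tg+1)M^\rho$. Every nonnegative integer solution of $a^Tw=n$ then has $\|w\|_1\le2(p^Tg+1)$, a bound independent of $M$. Taking $\eta=Cw-g$ shows that $Cw=g$.

The required map is therefore $u\mapsto(u,g-Gu)$. A value of $M$ with polynomially many bits suffices. ∎

Shlyk [20] records which barycentric coordinates of one-point lattice simplices arise in his computations. For index 4 he finds two of the seven types classified by Reznick [16]. Part 1 below shows that all types occur.

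**Proposition 6.3.**

1. *Let a lattice simplex contain exactly one lattice point besides its vertices, lying in its interior. Then some partition has a unique convex representation by other partitions, and its coefficients are the barycentric coordinates of that point.*
2. *Fix $\xi\ge2$, and let partitions be given by their parts and multiplicities in binary. It is NP-hard to distinguish partitions of index $\xi$ from vertices. In this encoding, extremality is coNP-complete.*

**Proof.** For part 1, translate the simplex into the nonnegative orthant and apply Lemma 6.2. The partitions into a given set of parts are exactly the partitions in a face of $P_n$, so no others can take part in a representation.

For part 2, let $\Delta\subset\mathbb R^{\xi-1}$ be the simplex whose vertices are the unit vectors and $-\mathbf 1$. The barycentric coordinates of a lattice point of $\Delta$ are congruent to each other modulo 1. So its lattice points are its vertices and its barycenter $0$.

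Given positive integers $a_1,\dots,a_h$, it is NP-complete to decide whether $a^T\sigma=0$ for some $\sigma\in\{\pm1\}^h$ [9]. Consider the integer points $(t,z)$ such that
$$t\in\Delta,\qquad\sigma:=t_1\mathbf 1+2z\in[-1,1]^h,\qquad a^T\sigma=0.$$
If $t_1=0$, then $\sigma=0$. If $t_1=\pm1$, then $\sigma$ is a solution of the given instance, and every solution arises in this way.

If there is no solution, the points other than the origin are unit vectors, and the origin is a vertex of their convex hull with it.

If $\sigma$ is a solution, attach $\sigma$ and $-\sigma$ to the two vertices of $\Delta$ with $t_1\ne0$. This exhibits the origin as the barycenter of $\xi$ points. Fewer do not suffice, because every point other than the origin projects to a vertex of $\Delta$.

Translate by $\mathbf 1$ and apply Lemma 6.2 with $U=2$. This proves hardness. Membership in coNP follows from Carathéodory's theorem, applied to the partitions that use only the listed parts. ∎

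## 7. Remarks

First, the exponent 1 in Theorems 1.1 and 1.2 cannot be lowered. The cube $[0,1]^d$ has size $O(d)$, and by dimension it requires $n>d$ in Theorem 1.1, and also in Theorem 1.2 with $k=d$. Apart from polylogarithmic factors, all of our loss comes from Behrend's set. We do not know whether $n\le\ell(\log\ell)^{O(1)}$ is attainable.

Second, $P_n$ is the face $\nu^Tx=n$ of the master knapsack polytope $\operatorname{conv}\{x\in\mathbb Z_+^n:\nu^Tx\le n\}$. It is also a face of Gomory's master polyhedron $\operatorname{conv}\{x\in\mathbb Z_+^n:\nu^Tx\equiv n\pmod{n+1}\}$. The hardness statements of Theorem 1.3 therefore hold for both.

Third, "explicit description" and "combinatorial algorithm" are informal terms, and we do not prove that such things cannot exist. We prove that either one, for $P_n$, would apply to all rational linear systems at almost the same size. Proposition 6.3 concerns the binary encoding, so it is consistent with the extremality test of [14], which is polynomial in $n$.

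Finally, Theorem 1.4 gives $n_\xi^{1/\xi}\to2$ but leaves a factor of about $\xi$ between the bounds. The second part of Conjecture 1 in [19], that the number of partitions of index $\xi$ decreases with $\xi$, is not addressed here.
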